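# Non-convex image restoration by Langevin Monte-Carlo takes linear time in two dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the exponentially weighted aggregate (EWA), or posterior mean, for imaging problems with a local operator and a local penalty that is neither smooth nor convex, such as total variation with a SCAD or FIRM profile. For two-dimensional images observed in Gaussian noise, we show that proximal Langevin Monte-Carlo matches the EWA after a number of iterations independent of the number of pixels. For every image, an average of finitely many runs has a per-pixel prediction risk at most that of the exact EWA, minus its squared distance to the EWA, plus $\varepsilon$. If the image is drawn from the prior, this average computes the posterior mean. For arbitrary data, the algorithm computes the EWA averaged over an arbitrarily small Gaussian jitter of the data. No convexity, high-temperature or mixing assumption is made. The last task is NP-hard without the jitter, and NP-hard with the jitter in three dimensions. The proofs rest on the Imry–Ma effect. The iteration bounds grow extremely fast in $1/\varepsilon$.

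**Keywords** Langevin Monte-Carlo · Non-convex penalties · Exponentially weighted aggregation · Image restoration · Imry–Ma effect

## 1 Introduction

### 1.1 Problem statement

An image is a vector indexed by the grid $\Omega=\{1,\dots,N\}^d$, with $p=N^d$ pixels. We observe

$$y=f+\sigma z,\qquad z\sim\mathcal N(0,I_p),\tag{1}$$

where typically $f=X\theta_0$, and $X$ is the identity, a blur or a mask. Errors are measured per pixel, in the norm $\|u\|_\Omega=p^{-1/2}\|u\|_2$.

Non-convex penalties have been used to preserve edges since Geman and Geman (1984). The resulting distributions can have exponentially many modes. We ask whether Langevin Monte-Carlo (LMC) can still deliver the corresponding estimator at a cost proportional to $p$.

### 1.2 The EWA and its bagged version

Given a penalty $J(\theta)=\sum_{i\in\Omega}W_i(D_i\theta)$ and $\alpha\ge0$, define

$$\mu_y(\theta)\propto\exp\Big(-\tfrac12\|y-X\theta\|_2^2-\tfrac\alpha2\|\theta\|_2^2-J(\theta)\Big),\qquad m(y)=\int\theta\,\mu_y(\theta)\,d\theta.\tag{2}$$

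The temperature is absorbed into $X$, $y$, $\alpha$ and $J$. The vector $m(y)$ is the EWA (Dalalyan and Tsybakov, 2012). By analogy with Breiman (1996), the *bagged EWA* with jitter $t\ge0$ is

$$\bar m_t(y)=\mathbb E\,m(y+\sqrt t\,z),\qquad z\sim\mathcal N(0,I_p),$$

where $y$ is held fixed. Thus $\bar m_0=m$.

### 1.3 The proximal Langevin algorithm

Put $A=X^\top X+\alpha I_p$. The semi-forward-backward scheme of Luu, Fadili and Chesneau (2021, eq. (21)) is

$$L_{n+1}=L_n-\frac\delta2\big(AL_n-X^\top y\big)-\frac{\delta}{2\gamma}\sum_iD_i^\top\big(D_iL_n-\operatorname{prox}_{\gamma W_i}(D_iL_n)\big)+\sqrt\delta\,Z_n.\tag{3}$$

We take $L_0,Z_0,Z_1,\dots$ to be independent standard Gaussian vectors. A *run* with parameters $(\gamma,\delta,n)$ returns $L_n=L_n(y)$. For local operators and penalties, one iteration costs $O(p)$.

### 1.4 Contributions and relation to prior work

Luu et al (2021) prove that (3) is a consistent discretization and apply it to images with non-convex total variation penalties. They leave open non-asymptotic guarantees without log-concavity. We prove three results for local models.

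- **Computation (Theorem 1).** For $d=2$ and any $t>0$, the scheme computes $X\bar m_t(y)$ to a prescribed per-pixel accuracy in a number of iterations independent of $p$.
- **Risk (Theorem 2).** For $d=2$ and data from (1), no jitter is needed. An average of runs, of total length independent of $p$, is within $\varepsilon$ of the risk of the exact EWA or better. It can differ from the EWA only by improving on it.
- **Hardness (Theorem 3).** The task in Theorem 1 is NP-hard for $d=2$, $t=0$, and for $d=3$, $0\le t\le1$.

For convex penalties there is a detailed non-asymptotic theory (Durmus et al, 2018; Liu and Chewi, 2026; Xin and Zhang, 2026). Non-convex separable priors can be sampled under Gaussian designs (Kumar et al, 2026). Lau et al (2023) study non-convex total variation numerically, and Renaud et al (2025) prove convergence of proximal LMC for non-log-concave targets through global ergodicity. Theorem 3 shows that global mixing bounds cannot be polynomial in $p$ over our class, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Guarantees that avoid mixing exist in Fisher information (Balasubramanian et al, 2022), and have been turned into recovery results in specific models (Liu et al, 2024).

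The closest algorithmic results concern lattices. El Alaoui and Montanari (2021) show that local algorithms are near-optimal on amenable graphs, for discrete labels drawn from the true prior and with side information. El Alaoui et al (2023) sample the random field Ising model using its monotonicity. Theorems 1 and 2 require neither a correct prior nor monotonicity.

Several ideas come from statistical mechanics. The decay of free energy per site goes back to Holley (1971). Imry and Ma (1975) predicted, and Aizenman and Wehr (1990) proved, that random fields remove first-order phase transitions in the plane. In a box of side $\ell$, Chatterjee (2018) obtained the rate $(\log\log\ell)^{-1/2}$ for the Ising model, and Dario, Harel and Peled (2024) obtained $(\log\log\ell)^{-1/4}$ for averaged observables of general systems. Proposition 2 is a form of their phenomenon, with unbounded variables, exponent $1/2$ and a different proof. The hardness proof uses the Peierls argument of Ding and Zhuang (2024) and the coarse-graining of Fisher, Fröhlich and Spencer (1984).

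### 1.5 Paper organization

Section 2 gives the assumptions and tools. Section 3 analyzes (3) in any dimension, and Section 4 treats the conditioning of the bagged EWA in the plane. Section 5 states the main guarantees and Section 6 the hardness result. Section 7 discusses examples and limitations. All proofs are in Section 8.

## 2 Notations and Preliminaries

Distances $|i-j|$ on $\Omega$ are in the maximum norm, and $u_S$ is the restriction of $u$ to $S$. Fix $d\in\{2,3\}$, an integer $r\ge1$ and $\kappa\ge2$. The following are assumed throughout.

**(H.1)** $X\in\mathbb R^{p\times p}$ satisfies $X_{ij}=0$ for $|i-j|>r$, and $\kappa^{-1}I_p\preceq A\preceq\kappa I_p$.

**(H.2)** Each $D_i$ is a linear map of norm at most $\kappa$ that depends only on the pixels within distance $r$ of $i$. Each $W_i$ is $\kappa$-Lipschitz, and $W_i+\frac\kappa2\|\cdot\|_2^2$ is convex.

Since $\kappa$ is arbitrary, the non-convexity need not be small. Unless stated otherwise, $c,C>0$ depend only on $(r,\kappa)$ and may change from line to line. In particular $|\partial_iJ|\le C$ almost everywhere.

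*Known results.* Write $\mathrm{KL}$ for relative entropy and $\mathrm I(\nu\|\mu)=\mathbb E_\nu\|\nabla\log(\nu/\mu)\|_2^2$.

**(F.1)** For $\gamma\le1/(2\kappa)$, the Moreau envelope ${}^\gamma W_i$ is $\kappa$-Lipschitz and satisfies $0\le W_i-{}^\gamma W_i\le\gamma\kappa^2/2$. Its gradient is $(\mathrm{Id}-\operatorname{prox}_{\gamma W_i})/\gamma$ and is $\gamma^{-1}$-Lipschitz (see Rockafellar and Wets, 1998).

**(F.2)** If $V$ is $\kappa^{-1}$-strongly convex and $U$ is $G$-Lipschitz, then $\mu\propto e^{-V-U}$ satisfies $\mathrm{KL}(\nu\|\mu)\le\frac\kappa2e^{\kappa G^2+4\sqrt\kappa G}\,\mathrm I(\nu\|\mu)$ for all $\nu$ (Brigati and Pedrotti, 2025).

**(F.3)** Let $\mu\propto e^{-V}$ with $\nabla V$ $\Lambda$-Lipschitz, and let $h\le1/(6\Lambda)$. The law $\nu_s$ of the solution of $dx_s=-\nabla V(x_{h\lfloor s/h\rfloor})ds+\sqrt2\,dw_s$ satisfies

$$\tfrac{d}{ds}\mathrm{KL}(\nu_s\|\mu)\le-\tfrac12\mathrm I(\nu_s\|\mu)+9\Lambda^2ph.$$

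See Balasubramanian et al (2022, proof of Theorem 1), which builds on Vempala and Wibisono (2019).

*The free energy.* Put $B=A^{-1}X^\top$ and

$$\Phi(x)=\log\int e^{-\frac12\langle\xi,A\xi\rangle-J(x+\xi)}d\xi .$$

Substituting $\theta=By+\xi$ gives

$$F(y):=\log\int e^{\langle y,X\theta\rangle-\frac12\langle\theta,A\theta\rangle-J(\theta)}d\theta=\tfrac12\langle y,XBy\rangle+\Phi(By).\tag{4}$$

The function $F$ is convex and $\nabla F=Xm$. By the Gibbs variational principle, every law $\nu$ with a finite mean satisfies

$$F(y')-F(y)\ge\langle y'-y,X\,\mathbb E_\nu\theta\rangle-\mathrm{KL}(\nu\|\mu_y).\tag{5}$$

**Lemma 1** *Let $A'$ be a symmetric matrix indexed by a subset of $\Omega$, with spectrum in $[\kappa^{-1},\kappa]$ and $A'_{ij}=0$ for $|i-j|>2r$.*

*(i) $|(A'^{-1})_{ij}|\le Ce^{-c|i-j|}$.*

*(ii) If $U$ is Lipschitz with $|\partial_iU|\le C$ for all $i$, then $\mathbb E\xi_i^4\le C$ under the density proportional to $e^{-\frac12\langle\xi,A'\xi\rangle-U(\xi)}$.*

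It follows that $|B_{ij}|\le Ce^{-c|i-j|}$ and $\|m(y)-By\|_\Omega\le C$. The next lemma bounds the interaction between a square and its complement.

**Lemma 2** *Let $d=2$, let $Q\subset\Omega$ be a square of side $\ell$, and let $Q^+$ be its $2r$-neighbourhood. For all $x,u,v\in\mathbb R^p$,*

$$|\Phi(x+u+v)-\Phi(x+u)-\Phi(x+v)+\Phi(x)|\le C\big(\ell+\|u_{\Omega\setminus Q}\|_1+\|v_{Q^+}\|_1\big).$$

## 3 Langevin Monte-Carlo on a lattice

The target satisfies a logarithmic Sobolev inequality up to a small defect per pixel.

**Lemma 3** *For all $\eta\in\,]0,1]$, all $y$ and all $\nu$,*

$$\mathrm{KL}(\nu\|\mu_y)\le e^{C\eta^{-d}}\,\mathrm I(\nu\|\mu_y)+\eta p.$$

*The same holds when each $W_i$ is replaced by ${}^\gamma W_i$.*

**Proposition 1** *For each $\eta\in\,]0,1]$ there are parameters $(\gamma,\delta,n)$, depending only on $(r,\kappa,\eta)$ and with $n\le e^{C\eta^{-d}}$, such that for all $y$*

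$$\mathrm{KL}\big(\mathrm{Law}(L_n(y))\,\|\,\mu_y\big)\le\eta p\,(1+\|y\|_\Omega^2),\qquad\mathbb E\|L_n(y)\|_\Omega^2\le C(1+\|y\|_\Omega^2).$$

We call this an *$\eta$-run*. In any dimension, its mean is close to the exact EWA of nearby data.

**Corollary 1** *For an $\eta$-run and any $y$, there is $y'$ such that*

$$\|X\,\mathbb EL_n(y)-Xm(y')\|_\Omega^2=\|y'-y\|_\Omega^2\le2\eta(1+\|y\|_\Omega^2).$$

## 4 Conditioning of the bagged EWA in the plane

Corollary 1 does not control $m(y)$ itself. Near a first-order phase transition, an arbitrarily small change of the data can change the whole image. In the plane, any jitter removes this instability. For $t\in\,]0,1]$ and $s\in\,]0,1/16]$, put

$$\omega_t(s)=\frac{C}{\sqrt{t\log\log(1/s)}}.$$

**Proposition 2** *Let $d=2$. If $\|y-y'\|_\Omega\le s$, then $\|X\bar m_t(y)-X\bar m_t(y')\|_\Omega\le\omega_t(s)$.*

The proof rests on the following statement about Gaussian space.

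**Lemma 4** *There are universal constants $C_0,C$ with the following property. Let $d=2$, $K\ge2$ and $b=\lceil e^{C_0K^2}\rceil$, and suppose $b^b$ divides $N$. Let $\mathcal Q_j$ be the partition of $\Omega$ into squares of side $\ell_j=b^j$.*

*Let $G$ be a square-integrable function of $z\sim\mathcal N(0,I_p)$. Suppose that for $1\le j\le b$ and $Q\in\mathcal Q_j$ there are a function $G^Q$ of $z_{\Omega\setminus Q}$ and a random variable $R_Q\ge0$ with*

$$|G-G^Q|\le\ell_j+R_Q,\qquad\sum_{Q\in\mathcal Q_j}\mathbb ER_Q^2\le p/\ell_j.$$

*Then $|\mathbb E[G\langle a,z\rangle]|\le Cp/K$ whenever $\|a\|_\Omega=1$.*

Propositions 1 and 2 together control the mean of a run on jittered data.

**Lemma 5** *Let $d=2$. For an $\eta$-run and any $x\in\mathbb R^p$,*

$$\big\|X\,\mathbb EL_n(x+\sqrt t\,z)-X\bar m_t(x)\big\|_\Omega\le\omega_t(s)+\frac\eta s\,(2+\|x\|_\Omega^2).$$

## 5 Guarantees independent of the image size

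### 5.1 Computing the bagged EWA

**Theorem 1** *Let $d=2$, $t,\varepsilon\in\,]0,1]$ and $\|y\|_\Omega\le\kappa$. Let $\hat\theta$ be the average of $k=\lceil C\varepsilon^{-2}\rceil$ independent runs, each on its own jittered data $y+\sqrt t\,z^{(j)}$. The parameters can be chosen in terms of $(r,\kappa,t,\varepsilon)$ alone, with $n\le\exp\exp\exp\big(C/(t\varepsilon^2)\big)$, so that*

$$\mathbb E\|X\hat\theta-X\bar m_t(y)\|_\Omega^2\le\varepsilon^2.$$

### 5.2 Matching the exact EWA on noisy data

The noise in the observations can take the place of the jitter, provided the runs have very different lengths.

**Theorem 2** *Let $d=2$ and $\sigma,\varepsilon>0$. There are an integer $k$ and parameters $(\gamma_j,\delta_j,n_j)_{j\le k}$, depending only on $(r,\kappa,\sigma,\varepsilon)$, with the following property. Let $y$ follow (1), and let $\hat\theta$ be the average of $k$ independent runs on $y$ with these parameters. Then for every $N$ and every $f\in\mathbb R^p$,*

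$$\mathbb E\|X\hat\theta-f\|_\Omega^2+\mathbb E\|X\hat\theta-Xm(y)\|_\Omega^2\le\mathbb E\|Xm(y)-f\|_\Omega^2+\varepsilon\,(1+\|f\|_\Omega^4).\tag{6}$$

Every prediction risk bound for the EWA, including the oracle inequality of Dalalyan and Tsybakov (2012), therefore passes to $\hat\theta$ up to the last term. When the EWA is optimal, (6) forces $\hat\theta$ to agree with it.

**Corollary 2** *Let $d=2$, $\sigma=1$ and $\alpha\ge1/\kappa$. Let $f=X\theta_0$, where $\theta_0$ is independent of $z$ and has density proportional to $e^{-\alpha\|\theta\|_2^2/2-J(\theta)}$. Then $m(y)$ is the posterior mean, and the estimator of Theorem 2 satisfies*

$$\mathbb E\|X\hat\theta-Xm(y)\|_\Omega^2\le C\varepsilon.$$

Every signal-to-noise ratio is covered, by rescaling $X$.

## 6 Hardness without jitter and in three dimensions

**Theorem 3** *There are universal constants $r,\kappa,\varepsilon_0>0$ with the following property. Let either $d=2$ and $t=0$, or $d=3$ and $t\in[0,1]$. Take $X=I_p$, $\alpha=0$ and $y=0$.*

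*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm, given a piecewise polynomial penalty satisfying (H.2), returns $\hat\theta$ with $\|\hat\theta-\bar m_t(0)\|_\Omega\le\varepsilon_0$ with probability at least $2/3$.*

For $d=2$, the proof also excludes polynomial-time sampling from $\mu_0$ within total variation $1/10$. So Theorems 1 and 2 hold over a class in which rapid mixing cannot be guaranteed.

## 7 Applications to penalties in imaging

*Penalties.* Let $D_i\theta$ be the discrete gradient at $i$, and let $W_i(u)=w(\|u\|_2)$ with $w$ the $\ell_1$, SCAD or FIRM profile. Then $W_i$ is Lipschitz and is a multiple of the norm minus a function with Lipschitz gradient. Hence (H.2) holds for all values of the tuning parameters. It also holds for Student and Geman–McClure potentials applied to any fixed bank of finite filters.

*Operators.* Assumption (H.1) covers denoising, deblurring with a finite kernel, and inpainting. A singular $X$ requires $\alpha>0$; otherwise a bounded penalty does not even make (2) integrable. Dense compressed sensing matrices are not covered.

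If $X^{-1}$ has norm at most $\kappa$, the same proofs bound the error on $\theta$ rather than on $X\theta$. For inpainting, a ridge on the missing pixels can be written as small diagonal entries of $X$. Theorem 1 then controls those pixels too.

*Limitations.* The temperature enters through $\kappa$, so it must not vanish as $p$ grows. The iteration count is triply exponential in Theorem 1 and of tower type in Theorem 2. The results settle the dependence on $p$ but do not give practical run lengths.

For a fixed image, we do not prove that the second term in (6) is small. That question is closely related to the open uniqueness problem for general disordered systems in the plane (Dario et al, 2024).

## 8 Proofs

**Proof of Lemma 1** We have $A'^{-1}=\kappa^{-1}\sum_{k\ge0}(I-A'/\kappa)^k$. The $k$-th power has range $2rk$ and norm at most $(1-\kappa^{-2})^k$, which gives (i). Integration by parts gives

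$$\mathbb E\xi_i^4=3(A'^{-1})_{ii}\,\mathbb E\xi_i^2-\mathbb E\big[\xi_i^3(A'^{-1}\nabla U)_i\big].$$

By (i), the right side is at most $C(\mathbb E\xi_i^4)^{1/2}+C(\mathbb E\xi_i^4)^{3/4}$, which gives (ii). □

**Proof of Lemma 2** Like $J$, the function $\Phi$ is $C$-Lipschitz for $\|\cdot\|_1$. At a cost $C(\|u_{\Omega\setminus Q}\|_1+\|v_Q\|_1)$, we may therefore assume that $u$ is supported in $Q$ and $v$ outside $Q$.

Write $J_i=W_i\circ D_i$. Let $\mathcal I$ be the set of $i$ within distance $r$ of both $Q$ and $\Omega\setminus Q$, so $|\mathcal I|\le C\ell$. Let $A_0$ be $A$ with its at most $C\ell$ nonzero entries between $Q$ and $\Omega\setminus Q$ deleted.

For $\lambda\in[0,1]$, define $\Phi_\lambda$ from $\Phi$ by two replacements:

- $A$ becomes $(1-\lambda)A_0+\lambda A$;
- for $i\in\mathcal I$, $J_i(x+\xi)$ becomes $(1-\lambda)J_i(x)+\lambda J_i(x+\xi)$.

Lemma 1 applies to each interpolating density, so

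$$|\partial_\lambda\Phi_\lambda(x)|\le\tfrac12\mathbb E|\langle\xi,(A-A_0)\xi\rangle|+\sum_{i\in\mathcal I}\mathbb E|J_i(x+\xi)-J_i(x)|\le C\ell.$$

Thus $|\Phi-\Phi_0|\le C\ell$ everywhere. Now $\Phi_0(x)$ is the sum of a function of $x_Q$, a function of $x_{\Omega\setminus Q}$, and $-\sum_{i\in\mathcal I}J_i(x)$. The mixed difference of the first two terms vanishes. That of the third is at most $C\|v_{Q^+}\|_1$. □

**Proof of Lemma 3** We use only the locality and the Lipschitz bound in (H.2), which the Moreau envelopes share. Translating by $By$, we may assume that the target is $\mu\propto e^{-J}g$, where $g=\mathcal N(0,A^{-1})$.

Fix an integer $\ell\ge4r$. Let $S$ consist of the pixels having a coordinate among the last $2r$ integers of some interval $]k\ell,(k+1)\ell]$. Then $|S|\le Cp/\ell$. Put $T=\Omega\setminus S$.

Given $\xi_S$, the law $\mu$ is a product over cells of at most $\ell^d$ pixels. Fact (F.2) applies to each cell with $G^2\le C\ell^d$. Tensorization and the chain rule give

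$$\mathrm{KL}(\nu\|\mu)\le\mathrm{KL}(\nu_S\|\mu_S)+e^{C\ell^d}\,\mathrm I(\nu\|\mu),\tag{7}$$

where the subscript $S$ denotes the marginal.

Under $g$, the vector $\xi'=\xi_T+A_{TT}^{-1}A_{TS}\xi_S$ is independent of $\xi_S$. The gradient in $\xi_S$ at fixed $\xi'$ is $P\nabla$, with $P=(I_S,\,-A_{ST}A_{TT}^{-1})$. By Lemma 1, $P$ has bounded norm and bounded absolute row sums. Hence $\|P\nabla J\|_2^2\le C|S|$.

Integrating out $\xi'$ has two consequences. First, $\mu_S=e^{-U}g_S$ with $\|\nabla U\|_2^2\le C|S|$. Second, $\nabla\log(\nu_S/g_S)=\mathbb E_\nu[P\nabla\log(\nu/g)\mid\xi_S]$, so

$$\mathrm I(\nu_S\|g_S)\le C\,\mathrm I(\nu\|\mu)+C|S|.$$

Gaussian concentration and $\mathbb E_{g_S}e^{-U}=1$ give $\mathbb E_{g_S}U\le C|S|$, and then $\log\mathbb E_{g_S}e^U\le C|S|$. The entropy inequality and the Gaussian logarithmic Sobolev inequality now yield

$$\mathrm{KL}(\nu_S\|\mu_S)=\mathrm{KL}(\nu_S\|g_S)+\mathbb E_{\nu_S}U\le2\,\mathrm{KL}(\nu_S\|g_S)+C|S|\le C\,\mathrm I(\nu\|\mu)+C|S|.$$

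Insert this in (7) and take $\ell=\lceil C/\eta\rceil$. □

**Proof of Proposition 1** Let $J_\gamma=\sum_i{}^\gamma W_i\circ D_i$, and let $\mu_{y,\gamma}$ be (2) with $J_\gamma$ in place of $J$. By (F.1), $|\log(\mu_{y,\gamma}/\mu_y)|\le C\gamma p$. Moreover (3) is the scheme of (F.3) for $\mu_{y,\gamma}$, with $h=\delta/2$ and $\Lambda\le C/\gamma$.

Put $H(s)=\mathrm{KL}(\nu_s\|\mu_{y,\gamma})$. Let $\Gamma=e^{C\eta^{-d}}$ be the constant of Lemma 3 for the defect $\eta p/4$. Then

$$H'(s)\le-\frac{H(s)-\eta p/4}{2\Gamma}+C\gamma^{-2}\delta p.$$

The initial Fisher information is at most $Cp(1+\|y\|_\Omega^2)$, so Lemma 3 also gives $H(0)\le C\Gamma p(1+\|y\|_\Omega^2)$. Therefore

$$\frac1p\,\mathrm{KL}\big(\mathrm{Law}(L_n)\|\mu_y\big)\le C\Gamma e^{-n\delta/(4\Gamma)}(1+\|y\|_\Omega^2)+\frac\eta4+C\Gamma\gamma^{-2}\delta+C\gamma.$$

The first claim follows with $\gamma=c\eta$, $\delta=c\eta\gamma^2/\Gamma$ and $n=\lceil4\Gamma\delta^{-1}\log(C\Gamma/\eta)\rceil$.

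For the second, $\xi_n=L_n-By$ satisfies

$$\xi_{n+1}=(I-\tfrac\delta2A)\xi_n-\tfrac\delta2\nabla J_\gamma(L_n)+\sqrt\delta Z_n.$$

The matrix has norm at most $1-\delta/(2\kappa)$, and $\|\nabla J_\gamma\|_\Omega\le C$. So $\xi_n$ is the sum of a contraction of $\xi_0$, a vector of $\|\cdot\|_\Omega$-norm at most $C$, and a centred Gaussian vector with covariance at most $CI_p$. □

**Proof of Corollary 1** This is the argument of Brøndsted and Rockafellar (1965). Let $w=X\,\mathbb EL_n(y)$, and let $y'$ minimize $F(\cdot)-\langle w,\cdot\rangle+\frac12\|\cdot-y\|_2^2$. Optimality gives $w-Xm(y')=y'-y$. Comparing with the value at $y$ and using (5) gives $\frac12\|y'-y\|_2^2\le\mathrm{KL}(\mathrm{Law}(L_n)\|\mu_y)$. □

**Proof of Lemma 4** We decompose $\langle a,z\rangle$ by clipping its block sums, one scale at a time.

For a pixel $Q=\{i\}\in\mathcal Q_0$, put $\psi_Q=a_iz_i$. Let $\sigma_j^2=p^{-1}\sum_{Q\in\mathcal Q_j}\mathbb E\psi_Q^2$, so $\sigma_0=1$. For $j\ge1$ and $Q\in\mathcal Q_j$, define recursively

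$$S_Q=\sum_{Q'\in\mathcal Q_{j-1},\,Q'\subset Q}\psi_{Q'},\qquad\tau_j=K\sigma_{j-1}\ell_j.$$

Let $\psi_Q$ be the projection of $S_Q$ on $[-\tau_j,\tau_j]$, and put $g_Q=S_Q-\psi_Q$.

These variables are odd functions of $z_Q$. Hence they are centred, and $\mathbb E[G^Qg_Q]=\mathbb E[G^Q\psi_Q]=0$. Also $\sum_{Q\in\mathcal Q_j}\mathbb ES_Q^2=p\sigma_{j-1}^2$, so $\sigma_j$ is non-increasing. By construction,

$$\langle a,z\rangle=\sum_{j=1}^b\sum_{Q\in\mathcal Q_j}g_Q+\sum_{Q\in\mathcal Q_b}\psi_Q.$$

Since $S_Q^2-\psi_Q^2\ge2\tau_j|g_Q|$,

$$\ell_j\sum_{Q\in\mathcal Q_j}\mathbb E|g_Q|\le\frac{p(\sigma_{j-1}^2-\sigma_j^2)}{2K\sigma_{j-1}}\le\frac pK(\sigma_{j-1}-\sigma_j).$$

By Cauchy–Schwarz, both $\sum_{Q\in\mathcal Q_j}\mathbb E[R_Q|g_Q|]$ and $\sum_{Q\in\mathcal Q_j}\mathbb E[R_Q|\psi_Q|]$ are at most $p/\sqrt{\ell_j}$. As $\mathcal Q_b$ has $p/\ell_b^2$ elements, we also have $\ell_b\sum_{Q\in\mathcal Q_b}\mathbb E|\psi_Q|\le p\sigma_b$. Summing,

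$$|\mathbb E[G\langle a,z\rangle]|\le p\big(K^{-1}+Cb^{-1/2}+\sigma_b\big).$$

It remains to prove $\sigma_b\le1/K$. Suppose not, so that $1/K<\sigma_j\le1$ for all $j\le b$.

Put $v_Q^2=\mathbb ES_Q^2$, and call $Q\in\mathcal Q_j$ *heavy* if $v_Q^2\ge\sigma_{j-1}^2\ell_j^2/2$. Heavy squares carry at least half of $\sum_Qv_Q^2$, and they satisfy $\tau_j\le\sqrt2Kv_Q$.

Let $Q$ be heavy. If $j=1$, then $S_Q$ is Gaussian. If $j\ge2$, it is a sum of independent centred variables bounded by $\tau_{j-1}\le K\ell_j/b\le\sqrt2K^2v_Q/b$. For $C_0$ large, the Berry–Esseen theorem gives

$$\mathbb P(|S_Q|\ge2Kv_Q)\ge e^{-3K^2}-CK^2/b\ge e^{-4K^2}.$$

On this event $S_Q^2-\psi_Q^2\ge2v_Q^2$. Summing over heavy squares gives $\sigma_j^2\le(1-e^{-4K^2})\sigma_{j-1}^2$. After $b$ steps this forces $\sigma_b\le1/K$, a contradiction. □

**Proof of Proposition 2** Since $\|m(y)-By\|_\Omega\le C$, we may assume $s$ is small. Take $K=c\sqrt{\log\log(1/s)}\ge2$, with $c$ small enough that $s\le b^{-2b}$.

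Place $b^b\times b^b$ non-interacting copies of the model side by side, with copies of $y$ and $y'$. This preserves the assumptions and both sides of the claim. So we may assume that $b^b$ divides $N$.

Put $G=\Phi(B(y'+\sqrt tz))-\Phi(B(y+\sqrt tz))$. By (4) and Gaussian integration by parts,

$$\langle a,X\bar m_t(y')-X\bar m_t(y)\rangle=\langle a,XB(y'-y)\rangle+t^{-1/2}\,\mathbb E[G\langle a,z\rangle].\tag{8}$$

For $\|a\|_\Omega=1$, the first term is at most $Csp$.

For $Q\in\mathcal Q_j$, let $G^Q$ be $G$ with $z_Q$ set to zero. Apply Lemma 2 with $u=\sqrt tB(z\mathbf 1_Q)$ and $v=B(y'-y)$. This gives

$$|G-G^Q|\le C\big(\ell_j+Y_Q+\|v_{Q^+}\|_1\big),\qquad Y_Q=\sum_{i\in Q}e^{-c\operatorname{dist}(i,\Omega\setminus Q)}|z_i|.$$

The mean and the variance of $Y_Q$ are at most $C\ell_j$. Hence $|G-G^Q|\le C(\ell_j+R_Q)$ with $R_Q=|Y_Q-\mathbb EY_Q|+\|v_{Q^+}\|_1$. Moreover,

$$\sum_{Q\in\mathcal Q_j}\mathbb ER_Q^2\le Cp/\ell_j+C\ell_j^2s^2p\le Cp/\ell_j.$$

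Lemma 4 applies to $G/C$, and bounds the last term of (8) by $Cp/(K\sqrt t)$. Take the supremum over $a$. □

**Proof of Lemma 5** Let $w=X\,\mathbb EL_n(x+\sqrt tz)$ and $\bar F(x)=\mathbb EF(x+\sqrt tz)$. The function $\bar F$ is convex with gradient $X\bar m_t$.

For $\|a\|_\Omega=1$, apply (5) at $y=x+\sqrt tz$ and $y'=y+sa$, and average over $z$. By Proposition 1 and convexity,

$$s\langle a,w\rangle-\eta p(2+\|x\|_\Omega^2)\le\bar F(x+sa)-\bar F(x)\le s\langle a,X\bar m_t(x+sa)\rangle.$$

By Proposition 2, the right side is at most $s\langle a,X\bar m_t(x)\rangle+sp\,\omega_t(s)$. Divide by $sp$ and optimize over $a$. □

**Proof of Theorem 1** Choose $s=\exp(-\exp(C/(t\varepsilon^2)))$, so that $\omega_t(s)\le\varepsilon/4$. Use $\eta$-runs with $\eta=c\varepsilon s$. By Lemma 5, the bias of $X\hat\theta$ is at most $\varepsilon/2$. By Proposition 1, its variance is at most $C/k$, and $n\le e^{C\eta^{-2}}$. □

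**Proof of Theorem 2** Here constants may also depend on $\sigma$. Write $[U]=(\mathbb E\|U\|_\Omega^2)^{1/2}$. Fix $\epsilon\in\,]0,1]$ and $k=\lceil\epsilon^{-2}\rceil$.

Realize the noise through a standard Brownian motion $w$. For $0\le t\le\sigma^2$, put

$$y_t=f+w_{\sigma^2-t},\qquad\mathcal G_t=\sigma(w_u:u\le\sigma^2-t),$$

so that $y=y_0$. The $\sigma$-fields $\mathcal G_t$ grow as $t$ decreases. With $M=Xm(y)$,

$$M_t:=\mathbb E[M\mid\mathcal G_t]=X\bar m_t(y_t).$$

We choose noise levels and runs alternately, starting from $t_1=\min(\sigma^2,1)$.

Given $t_j$, apply Lemma 5 with $x=y_{t_j}$, choosing first $s$ and then $\eta$. This yields parameters for run $j$ such that $U_j=XL^{(j)}_{n_j}(y)$ satisfies

$$\big[\mathbb E[U_j\mid\mathcal G_{t_j}]-M_{t_j}\big]\le\epsilon(1+\|f\|_\Omega^2).\tag{9}$$

For a fixed random seed, (3) makes $U_j$ a Lipschitz function of $y$. The Lipschitz constant depends only on $(r,\kappa,\gamma_j,\delta_j,n_j)$. We can therefore choose $t_{j+1}\in\,]0,t_j[$ so that $U_j'=XL^{(j)}_{n_j}(y_{t_{j+1}})$, computed with the same seed, satisfies

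$$[U_j-U_j']\le\epsilon.\tag{10}$$

None of these choices depends on $N$ or $f$.

Put $V_j=U_j'-\mathbb E[U_j'\mid\mathcal G_{t_j}]$. It has mean zero given $\mathcal G_{t_j}$ and the seeds of the earlier runs, and these determine every $V_i$ with $i<j$. So the $V_j$ are orthogonal. By Proposition 1, $[V_j]\le C(1+\|f\|_\Omega)$.

Let $\bar M=k^{-1}\sum_jM_{t_j}$. From (9), (10) and orthogonality,

$$[X\hat\theta-\bar M]\le C\epsilon(1+\|f\|_\Omega^2).\tag{11}$$

Conditional expectation is an orthogonal projection that fixes $f$. Hence $[M_t-f]^2+[M_t-M]^2=[M-f]^2$ for each $t$. By convexity,

$$[\bar M-f]^2+[\bar M-M]^2\le[M-f]^2.$$

Since $[M-f]\le C(1+\|f\|_\Omega)$, (11) shows that replacing $\bar M$ by $X\hat\theta$ increases the left side by at most $C\epsilon(1+\|f\|_\Omega^4)$. Take $\epsilon=\min(1,\varepsilon/C)$. □

**Proof of Corollary 2** Lemma 1(ii), applied to the prior, gives $\mathbb E\|f\|_\Omega^4\le C$. Since $Xm(y)=\mathbb E[f\mid y]$,

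$$\mathbb E\|X\hat\theta-f\|_\Omega^2=\mathbb E\|X\hat\theta-Xm(y)\|_\Omega^2+\mathbb E\|Xm(y)-f\|_\Omega^2.$$

Average (6) over $\theta_0$ and substitute. □

**Proof of Theorem 3** In this proof $c,C$ are universal. For a subset $E$ of a lattice box $\mathcal B$, let $\partial E$ be the set of edges between $E$ and $\mathcal B\setminus E$. We use three known facts.

(a) It is NP-hard to distinguish satisfiable formulas, with three distinct variables per clause, from those in which every assignment violates at least a tenth of the clauses (Håstad, 2001).

(b) If the longest side of $\mathcal B$ is $\ell'$, then $\min(|E|,|\mathcal B\setminus E|)\le C\ell'|\partial E|$. This is the Cheeger inequality for a box.

(c) If $E$ and $\mathcal B\setminus E$ are connected, then $\partial E$ is connected, two edges being adjacent when they lie on a common unit square (Timár, 2013).

*Step 1: the penalty.* Let $M$ be a large upper bound on the numbers of variables and clauses. Let $\ell$ be the least power of $16$ exceeding $M^{12}$, and put $\lambda=\ell^{-5/4}$ and $I_a=\,](a-1)\ell,a\ell]$.

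Replace each site of $\{1,\dots,M\ell\}^d$ by a block of $3^d$ pixels, and use five pixels of each block as five *layers*. Define the following disjoint boxes.

- The *selector* is the whole first layer.
- Variable $v$ owns the sites of the second layer with first coordinate in $I_v$.
- Clause $a$ owns one box in each remaining layer, formed by the sites with second coordinate in $I_a$.

Each box represents a sign. The three boxes of a clause propose values for its three variables.

To each occurrence of a variable $v$ in a clause $a$, attach a *test*: the proposed values must satisfy $a$ and agree with the box of $v$ on that variable. If the formula is satisfiable, all tests can be passed. In the other case of (a), every choice of signs fails at least $1/30$ of them.

The sites of this test are $I_v\times I_a$ if $d=2$, and $I_v\times I_a\times I_1$ if $d=3$. Distinct tests have disjoint sites. Let $P\ge\ell^d$ be the total number of test sites.

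Let $\phi$ be odd, non-decreasing, $C^1$ and piecewise polynomial, with $\phi=1$ on $[\rho,\infty[$. Define

$$J(\theta)=-K\sum_{\mathcal B}\ \sum_{ij\text{ edge of }\mathcal B}\phi(\theta_i)\phi(\theta_j)+\lambda\sum_{x\text{ test site}}T_x .$$

Here $T_x$ is multilinear in the five values of $\phi$ at $x$. On $\{\pm1\}^5$ it equals

$$\mathbf 1\{\text{selector}=+1\}\,\big(\mathbf 1\{\text{the test fails}\}-\tfrac1{60}\big).$$

Its range has length one. We will fix $K$ large and then $\rho$ small, both rational and universal. Then (H.2) holds with universal $r$ and $\kappa$, where $D_i$ extracts a window of pixels.

Let $h=\sqrt tz$ and $\theta\sim\mu_h$, so that $\bar m_t(0)=\mathbb E\theta$. Put $Z(h)=\int e^{-\|\theta-h\|_2^2/2-J(\theta)}d\theta$.

Given $h$ and the other pixels, $\theta_i$ has density at most $e^{CK}$ with respect to $\mathcal N(h_i,1)$. This has two consequences. The pixel is *soft*, meaning $|\theta_i|<\rho$, with conditional probability at most $q=\rho e^{CK}$. And by the entropy inequality, $|\partial_i\log Z|\le C\sqrt K$.

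Let $h^E$ be $h$ with its signs reversed on $E$, and put $\Delta(E)=\log Z(h^E)-\log Z(h)$. Given the coordinates outside $E\triangle E'$, the difference $\Delta(E)-\Delta(E')$ is an odd Lipschitz function of the others. Gaussian concentration gives

$$\mathbb P\big(\Delta(E)-\Delta(E')>u\big)\le\exp\Big(-\frac{cu^2}{K|E\triangle E'|}\Big).\tag{12}$$

If $t=0$, then $\Delta\equiv0$.

*Step 2: the effect of noise on droplets.* A *droplet* is a nonempty set $E\subset\mathcal B$ such that $E$ and $\mathcal B\setminus E$ are connected and $|E|\le|\mathcal B|/2$. Fix a pixel $i$, and consider droplets containing $i$ with $|\partial E|=n$.

If $n\le\ell/8$, then by (c) the set $\partial E$ lies in a cube of side $n+2$. The rest of $\mathcal B$ is connected and has more than half the pixels, so $E$ lies in that cube too. If $n>\ell/8$, then $|\mathcal B|\le Cn^6$. In both cases $\partial E$ contains one of at most $Cn^6$ prescribed *base edges*. By (c), there are at most $C^n$ such droplets.

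We claim that, with probability tending to one as $K\to\infty$, uniformly in $M$ and $i$,

$$\Delta(E)\le K|\partial E|/3\quad\text{for every droplet }E\ni i.\tag{13}$$

Only $d=3$ needs proof. Fix $n$ and a base edge. For $2^k\le\ell$, let $E_k$ be the union of the dyadic cubes of side $2^k$ in which $E$ has a strict majority. For $2^k>\ell$, put $E_k=\emptyset$.

Applying (b) in each cube gives $|E_k\triangle E|\le C2^kn$ for $2^k\le\ell$. Applying it in $\mathcal B$ gives $|E_k|\le2|E|\le CM\ell n$. Since $M\le\ell^{1/4}$,

$$|E_k\triangle E_{k+1}|\le C2^{5k/4}n\quad\text{for all }k.$$

Consider two adjacent cubes, exactly one of which lies in $E_k$. By (b), their union contains at least $c4^k$ edges of $\partial E$. So there are at most $Cn4^{-k}$ such pairs. They determine $E_k$ up to complementation. As $E_k\ne\mathcal B$, we get $E_k=\emptyset$ once $4^k>Cn$.

To count the possible $E_k$, mark one edge of $\partial E$ in each pair. Order the marks along a tour of $\partial E$ of length at most $Cn$, starting at the base edge. The displacements between consecutive marks are at most $Cn4^{-k}$ integer vectors of total length at most $Cn$. Hence $E_k$ takes at most $2\exp(C(k+1)n4^{-k})$ values.

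Apply (12) to each possible pair $(E_k,E_{k+1})$ with $u_k=Kn2^{-k/4}/20$. For large $K$, the exponent $cKn2^{-7k/4}$ dominates the logarithm of the number of pairs. It is at least $cKn^{1/8}$ when $4^k\le Cn$. Since $\sum_ku_k\le Kn/3$, a union bound shows that (13) fails with probability at most $\sum_nCn^7e^{-cKn^{1/8}}$. This proves the claim.

*Step 3: each box has a sign.* Call a droplet *present* if every edge of $\partial E$ joins pixels of opposite signs.

Suppose $E$ is present and at least half of these $n$ edges have no soft endpoint. Reversing $\theta$ on $E$ lowers the first term of $J$ by at least $Kn$. It changes the second by at most $\lambda|E|\le C\lambda M\ell n\le n$. By a change of variables, this event has $\mu_h$-probability at most $e^{-(K-1)n+\Delta(E)}$.

Otherwise at least $n/12$ of the endpoints are soft. This has probability at most $4^nq^{n/12}\le e^{-Kn}$ once $\rho$ is small.

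Call a pixel *bad* if it is soft or belongs to a present droplet. By (13) and the count of droplets, for any $\epsilon>0$ we can fix $K$ and $\rho$ so that each pixel is bad with probability at most $\epsilon$.

Two pixels of a box with opposite signs are separated by a minimal cutset of disagreeing edges. One of them therefore lies in a present droplet. So all pixels of $\mathcal B$ that are not bad share one value $\phi(\theta_i)=s_{\mathcal B}\in\{\pm1\}$. If all are bad, put $s_{\mathcal B}=1$.

*Step 4: the selector decides the formula.* By Markov's inequality, outside an event of probability $5000\epsilon$, at most $P/1000$ test sites contain a bad pixel. Work on the complement of that event.

Call the selector *wrong* if its sign is $-1$ for a satisfiable formula, or $+1$ in the other case. If it is wrong, reversing $\theta$ on a suitable union $U$ of whole boxes lowers $J$ by at least

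$$\lambda P\big(\tfrac1{60}-\tfrac2{1000}\big)\ge\lambda P/100.$$

The $\mu_h$-probability of these configurations is thus at most $\sum_Ue^{-\lambda P/100+\Delta(U)}$.

There are at most $2^{4M+1}$ unions, and $\lambda P\ge M^9$. For $d=3$, (12) gives

$$\mathbb P\big(\Delta(U)>\lambda P/200\big)\le\exp\big(-c\ell^{1/2}/(KM^3)\big)\le e^{-cM^3/K}.$$

So the selector is wrong with probability at most $5000\epsilon+o(1)$ as $M\to\infty$.

Suppose the formula is satisfiable and $M$ is large. Each selector pixel then has $\mathbb P(\theta_i\ge\rho)\ge1-C\epsilon$. Given $h$ and the other pixels, the density of $\theta_i$ on each of $[\rho,\infty[$ and $]-\infty,-\rho]$ is proportional to that of $\mathcal N(h_i,1)$. The conditional mean on the first half-line is at least a universal $c$ when $|h_i|\le1$. On the second it is at least $-C(1+|h_i|)$. Since $\mathbb P(|h_i|\le1)\ge2/3$,

$$\mathbb E\theta_i\ge c(\tfrac23-C\epsilon)-\rho-C\sqrt\epsilon\ge c/2$$

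for small $\epsilon$ and $\rho$. In the other case, the same argument gives $\mathbb E\theta_i\le-c/2$.

The selector occupies a fraction $3^{-d}$ of the image, and $p$ is polynomial in $M$. For $\varepsilon_0$ small, the sign of the average of $\hat\theta$ over the selector therefore solves problem (a). □

## References

Aizenman M, Wehr J (1990) Rounding effects of quenched randomness on first-order phase transitions. Commun Math Phys 130:489–528

Balasubramanian K, Chewi S, Erdogdu MA, Salim A, Zhang S (2022) Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. In: COLT

Breiman L (1996) Bagging predictors. Mach Learn 24:123–140

Brigati G, Pedrotti F (2025) Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205

Brøndsted A, Rockafellar RT (1965) On the subdifferentiability of convex functions. Proc Amer Math Soc 16:605–611

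Chatterjee S (2018) On the decay of correlations in the random field Ising model. Commun Math Phys 362:253–267

Dalalyan AS, Tsybakov AB (2012) Sparse regression learning by aggregation and Langevin Monte-Carlo. J Comput Syst Sci 78:1423–1443

Dario P, Harel M, Peled R (2024) Quantitative disorder effects in low-dimensional spin systems. Commun Math Phys 405

Ding J, Zhuang Z (2024) Long range order for random field Ising and Potts models. Commun Pure Appl Math 77:37–51

Durmus A, Moulines E, Pereyra M (2018) Efficient Bayesian computation by proximal Markov chain Monte Carlo: when Langevin meets Moreau. SIAM J Imaging Sci 11:473–506

El Alaoui A, Montanari A (2021) On the computational tractability of statistical estimation on amenable graphs. Probab Theory Relat Fields 181

El Alaoui A, Eldan R, Gheissari R, Piana A (2023) Fast relaxation of the random field Ising dynamics. arXiv:2311.06171

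Fisher DS, Fröhlich J, Spencer T (1984) The Ising model in a random magnetic field. J Stat Phys 34:863–870

Geman S, Geman D (1984) Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. IEEE Trans Pattern Anal Mach Intell 6:721–741

Håstad J (2001) Some optimal inapproximability results. J ACM 48:798–859

Holley R (1971) Free energy in a Markovian model of a lattice spin system. Commun Math Phys 23:87–99

Imry Y, Ma SK (1975) Random-field instability of the ordered state of continuous symmetry. Phys Rev Lett 35:1399–1401

Kumar S, Sarkar P, Tian K, Zhu Y (2026) High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873

Lau TTK, Liu H, Pock T (2023) Non-log-concave and nonsmooth sampling via Langevin Monte Carlo algorithms. arXiv:2305.15988

Liu K, Mohanty S, Raghavendra P, Rajaraman A, Wu DX (2024) Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. In: FOCS

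Liu L, Chewi S (2026) A proximal gradient algorithm for composite log-concave sampling. arXiv:2605.12461

Luu TD, Fadili J, Chesneau C (2021) Sampling from non-smooth distributions through Langevin diffusion. Methodol Comput Appl Probab 23

Renaud M, De Bortoli V, Leclaire A, Papadakis N (2025) From stability of Langevin diffusion to convergence of proximal MCMC for non-log-concave sampling. arXiv:2505.14177

Rockafellar RT, Wets R (1998) Variational analysis. Springer

Timár Á (2013) Boundary-connectivity via graph theory. Proc Amer Math Soc 141:475–480

Vempala S, Wibisono A (2019) Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. In: NeurIPS

Xin Y, Zhang Z (2026) Near-linear accuracy bounds for Moreau–Yosida unadjusted Langevin sampling. arXiv:2609.40193
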